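\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Rl}{\mathfrak{R}_{\mathrm{lin}}}
\newcommand{\Rr}{\mathfrak{R}_{\mathrm{relu}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Generalization in Deep Networks:\\ The Cost of Depth Near a Random Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How fast does the capacity of a wide network grow with its depth $d$, if its weights stay within distance $r$ of a random initialization? For linear networks, Nagarajan and Kolter proved a width-independent Rademacher bound that grows as $c^d(r+1)^d$. We show that the true growth is a stretched exponential. At every width it is at most $r\sqrt d\,\exp(1.2\,(rd)^{2/3})$. For wide networks we determine it up to a polynomial factor, and for fixed $r$ its logarithm is asymptotic to $\frac32(rd/2)^{2/3}$. For bias-free ReLU networks, we prove a width-independent bound that grows as $\exp(O((1+r)^{1/5}d^{9/10}))$. In both cases the sample complexity is subexponential in depth exactly when $r=o(\sqrt d)$. The optimal exponents for ReLU networks remain open.
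\end{abstract}

\section{Introduction}

\citet{nk} observed that the distance travelled by stochastic gradient descent from its initialization hardly depends on the width of the network. Their main theorem says that, for linear activations, the ball of radius $r$ around a Gaussian initialization has width-independent Rademacher complexity. They asked whether the same is true for ReLU activations.

Their bound is exponential in depth, even for very small $r$. The reason is a product of spectral norms, which also appears in the bounds of \citet{bft} and \citet{nbs}. Such a product is unavoidable for a worst-case choice of weights. We show that around a random initialization it is a large overestimate, and we find what replaces it.

After stating the problem (Section~\ref{sec:problem}), we give matching upper and lower bounds for linear networks (Section~\ref{sec:linear}). We then prove a bound for ReLU networks that is both independent of width and subexponential in depth (Section~\ref{sec:relu}). Section~\ref{sec:limits} shows that the restrictions on the radius and on the biases in that result are needed.

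\section{Notations}

A network has $d\ge3$ layers, $H$ units in each hidden layer, inputs in $\R^n$ and one output. Thus $W_1\in\R^{H\times n}$, $W_2,\dots,W_{d-1}\in\R^{H\times H}$ and $W_d\in\R^{1\times H}$. It computes
\[
h_0=x,\qquad y_k=W_kh_{k-1}+b_k,\qquad h_k=\phi(y_k),\qquad f(x)=y_d .
\]
The initial biases are zero. The initial matrices $Z_k$ have independent Gaussian entries, with the variance that preserves squared norms on average. This is $\mathcal N(0,1/H)$ when $\phi$ is the identity (Xavier initialization) and $\mathcal N(0,2/H)$ when $\phi$ is the ReLU (He initialization).

We write $\Delta_k=W_k-Z_k$, $\|\Delta\|_F^2=\sum_k\|\Delta_k\|_F^2$ and $W_{j:k}=W_j\cdots W_k$. Empty products are the identity. The spectral norm is $\|\cdot\|_2$ and the Euclidean norm is $\|\cdot\|$. The letter $C$ denotes absolute constants that may change between occurrences. Throughout, $r>0$ and
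\[
\rho=r/\sqrt d
\]
is the distance available to each layer when the radius is shared equally.

\section{Problem Formulation}
\label{sec:problem}

\begin{definition}
Fix $x_1,\dots,x_m$ independently of the initialization, and let $\xi$ be uniform on $\{\pm1\}^m$. The complexity of the ball of radius $r$ is
\[
\frac1m\,\E_\xi\sup\Big\{\sum_{i=1}^m\xi_if(x_i)\ :\ \|\Delta\|_F^2+\sum_k\|b_k\|^2\le r^2\Big\}.
\]
We denote it by $\Rl$ for linear networks, and by $\Rr$ for ReLU networks with all $b_k=0$.
\end{definition}

By sample complexity we mean the number of inputs in the unit ball needed to bring this quantity below a given level, for all large widths. In this normalization, Theorem 5.1 of \citet{nk} reads
\begin{equation}\label{eq:nk}
\Rl=\tilde O\big(d\,c^d(r+1)^d\max_i\|x_i\|/\sqrt m\big),\qquad c=\tilde\Theta(1).
\end{equation}
We seek the correct dependence on $d$ and $r$, among bounds that do not grow with $H$.

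Earlier results leave this undetermined. On a Frobenius ball, the bounds of \citet{bft} and \citet{nbs} contain a power of $H$ as well as the product of spectral norms. The size-independent bounds of \citet{grs} and \citet{shamir} measure distance from the origin. The bounds of \citet{dg}, \citet{ms} and \citet{lx} that allow a nonzero initialization are for one hidden layer. Linearization arguments \citep{als,cg} are polynomial in depth, but in our normalization they require a radius that is inverse polynomial in $d$. Bounds through Jacobians at the training points \citep{nk2,wm} avoid the product, but do not say how large those Jacobians can be on the ball.

\section{Sharp complexity of linear networks near initialization}
\label{sec:linear}

Let $K>0$ be the solution of $K^2(K+2)=4/\rho^2$, and put
\begin{equation}\label{eq:lambda}
\lambda(\rho)=\frac12\log\frac{(K+1)(K+2)}{K^2},\qquad
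\kappa=\frac1{m}\Big(\sum_{i=1}^m(1+\|x_i\|^2)\Big)^{1/2}.
\end{equation}
For bounded inputs, $\kappa$ is of order $1/\sqrt m$. The $1$ in its definition accounts for the biases.

\begin{theorem}\label{thm:linear}
(a) For all $H$ and $n$,
\[
\E_Z\Rl\le\kappa\, r\sqrt d\;\Gamma,\qquad
\Gamma=\min\Big\{\exp\big(\tfrac34(2rd)^{2/3}\big),\ e^{3d/4}(1+r^2/d)^{(d-1)/2}\Big\}.
\]
With probability at least $1-\delta$, we also have $\Rl\le\kappa r\sqrt d\,\Gamma\exp\big(\sqrt{d\log(1/\delta)/H}\big)$.

(b) For every fixed $d$, $r$ and sample,
\[
\frac{\kappa\, r^2}{\sqrt2\,d}\,e^{(d-2)\lambda(\rho)}
\le\liminf_{H\to\infty}\E_Z\Rl\le\limsup_{H\to\infty}\E_Z\Rl
\le\kappa\, r\sqrt d\;e^{d\lambda(\rho)}.
\]
\end{theorem}

The two sides of (b) differ by the factor $\sqrt2\,d^{3/2}e^{2\lambda(\rho)}/r$, and $e^{\lambda(\rho)}=O(1+\rho)$. As $\rho\to0$ we have $K\sim(2/\rho)^{2/3}$ and $\lambda(\rho)\sim\frac32(\rho/2)^{2/3}$. So if $d\to\infty$ with $(\log d)^{3/2}/d\ll r\ll\sqrt d$, wide linear networks have complexity
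\[
\kappa\,\exp\Big((1+o(1))\,\tfrac32\,(rd/2)^{2/3}\Big)
\]
on \emph{every} sample. For $r\le1/d$, part (a) gives $O(\kappa r\sqrt d)$. For large $r$, it improves the base $r+1$ in \eqref{eq:nk} to $1+r/\sqrt d$. Other variances $\alpha^2/H$ are covered by the same proof: multiply the bound in (a) by $\max(1,\alpha)^{d-1}$ and replace $r$ by $r/\alpha$ inside $\Gamma$.

The exponent $2/3$ comes from the non-normality of Gaussian matrices. A perturbation of size $\rho$ can push an eigenvalue a distance of order $\rho^{2/3}$ outside the unit disc, by the resolvent formula of \citet{hks}. Our lower bound realizes this gain in every layer at once. Our upper bound shows, by Gaussian comparison, that no other perturbation does better. The proofs are in Appendix~\ref{app:linear}.

\section{Complexity of ReLU networks near initialization}
\label{sec:relu}

In a ReLU network, a perturbation can also choose which units are active. We show that this still does not produce exponential growth.

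\begin{theorem}\label{thm:relu}
Let $H\ge\max(n,d)$. With probability at least $1-3e^{-H}$ over the initialization,
\[
\Rr\le\exp\big(C(1+r)^{1/5}d^{9/10}\big)\,\frac{\max_i\|x_i\|}{m^{1/27}} .
\]
\end{theorem}

For bias-free networks, this is an $H$-independent bound of the kind that \citet{nk} asked for. It gives sample complexity $e^{o(d)}\epsilon^{-27}$ at level $\epsilon$ whenever $r=o(\sqrt d)$. All layers may move, and no linearization is assumed. The power of $m$ is weak and we have not optimized it, but it does not depend on $d$.

The proof has two parts. The first bounds the complexity by a \emph{polynomial} in $d$, $r$ and the Lipschitz constants of the subnetworks, with no width factor. The second bounds those Lipschitz constants over the whole ball.

\begin{theorem}\label{thm:lip}
Let $H\ge d$. With probability at least $1-e^{-H}$, for all $\|\Delta\|_F\le r$ and all $1\le k<j<d$, the map $h_k\mapsto h_j$ of the bias-free ReLU network is $\exp(C(1+r)^{1/5}d^{9/10})$-Lipschitz on $\R_+^H$.
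\end{theorem}

\citet{dirksen} determine the Lipschitz constant of the unperturbed network when the input dimension is much smaller than the width. Here the input dimension equals the width, and the perturbation is chosen after the initialization is seen. Both theorems are proved in Appendix~\ref{app:relu}.

\section{Why the depth dependence cannot be removed}
\label{sec:limits}

\begin{proposition}\label{prop:lower}
(a) Let all $x_i$ equal one unit vector. For fixed $d$ and $r$,
\[
\liminf_{H\to\infty}\E_Z\Rr\ge\rho(1+\rho)^{d-1}/\sqrt{2m}.
\]
(b) Consider ReLU networks whose biases may move. Let $r=1$, $m=n=2^d$, $H=4^d$ and $x_i=d^{-2}e_i$. With probability tending to one as $d\to\infty$, the complexity of the ball is at least $\max_i\|x_i\|/17$.
\end{proposition}

By (a), a factor $\exp(\Omega(r\sqrt d))$ is necessary for $r\le\sqrt d$, and the growth is exponential once $r$ is of order $\sqrt d$. So $r=o(\sqrt d)$ is exactly the subexponential range, as it is for linear networks. By (b), Theorem~\ref{thm:relu} is false with biases, although they are harmless in Theorem~\ref{thm:linear}.

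\textbf{On products of spectral norms}: No sharper estimate of $\prod_k\|W_k\|_2$ could give our results. Let $s_j$ denote the $j$th singular value. Weyl's inequality gives $\|W_k\|_2\ge s_j(Z_k)-r/\sqrt j$. Take $j=\lceil\sqrt H\rceil$ and use the Marchenko--Pastur law. As $H\to\infty$, \emph{every} network in the ball then has $\prod_{k=2}^{d-1}\|W_k\|_2\ge(2-o(1))^{d-2}$.

\section{Conclusion}

Near a random initialization, capacity grows as a stretched exponential in depth until the radius reaches order $\sqrt d$. For linear networks the exponent is $2/3$, and we have found the leading constant at large width. Several questions remain. Does that constant bound the complexity at every finite width? Where between $1/2$ and $9/10$ is the depth exponent for ReLU networks? And what is the best power of $m$ that is compatible with subexponential growth in depth?

\appendix

\section{Useful Lemmas}

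We use the following standard facts.
\begin{itemize}
\item An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$.
\item For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$, with probability at least $1-2e^{-t^2/2}$.
\item (Massart) A set of $M$ vectors in $[-A,A]^m$ has Rademacher complexity at most $A\sqrt{2\log M/m}$.
\item (Khintchine--Kahane) $\E\|\sum_i\xi_ia_i\|\ge(\frac12\sum_i\|a_i\|^2)^{1/2}$.
\item (Pajor) A family of sign vectors shatters at least as many coordinate sets as it has members.
\item (Voiculescu) Take a word in independent $H\times H$ matrices with $\mathcal N(0,1/H)$ entries and their transposes. Its normalized trace converges in probability to the number of noncrossing pairings that match each letter with its transpose. For one matrix, these limits are the $*$-moments of the circular element $\mathbf c$.
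\end{itemize}

\begin{lemma}\label{lem:chi}
If $g\sim\mathcal N(0,I_H/H)$ and $p\ge2$, then $(\E\|g\|^p)^{1/p}\le e^{(p-2)/(4H)}$.
\end{lemma}
\begin{proof}
Put $a=H/2$ and $x=p/2$. The function $\log\E\|g\|^{2x}$ vanishes at $x=1$ and has derivative $\psi(a+x)-\log a$, where $\psi$ is the digamma function. Since $\psi(y+1)\le\log y+1/(2y)$, this derivative is at most $(x-\frac12)/a$ for $x\ge1$. Integrating gives $x(x-1)/(2a)=p(p-2)/(4H)$.
\end{proof}

The next lemma is the usual form of Gaussian comparison for bilinear processes \citep{gordon}.

\begin{lemma}\label{lem:slepian}
Let the matrix $Z$ and the vectors $g_1,g_2$ have independent $\mathcal N(0,1/H)$ entries. For any bounded set of triples $(w,h,a)$ with $a\in\R$,
\[
\E\big(\sup[\ip w{Zh}+a]\big)_+^2\le\E\big(\sup[\|w\|\ip{g_1}h+\|h\|\ip{g_2}w+a]\big)_+^2 .
\]
\end{lemma}
\begin{proof}
Add $\gamma\|w\|\|h\|$ to the left process, with $\gamma\sim\mathcal N(0,1/H)$ independent. By Jensen's inequality this does not decrease the left side. The left covariance now exceeds the right one by
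\[
H^{-1}\big(\|w\|\|w'\|-\ip w{w'}\big)\big(\|h\|\|h'\|-\ip h{h'}\big)\ge0,
\]
and the variances agree. By Slepian's lemma, the right supremum stochastically dominates the left.
\end{proof}

\begin{lemma}\label{lem:edge}
For $t>0$ and $z=e^{\lambda(t)}$, the support of the spectral measure of $|z-\mathbf c|^2$ has minimum $t^2$.
\end{lemma}
\begin{proof}
For $z>1$, \citet[Proposition 2.7]{hks} show that this minimum is
\[
\frac{8z^4+20z^2-1-(8z^2+1)^{3/2}}{8z^2}.
\]
When $z^2=(K+1)(K+2)/K^2$, we have $8z^2+1=(3+4/K)^2$, and the expression equals $4/(K^2(K+2))$.
\end{proof}

Finally we need some conic geometry \citep{almt,mt}. Let $\cK\subset\R^N$ be a polyhedral cone, $\Pi_\cK$ the projection onto it, and $g$ a standard Gaussian vector. The law of $\|\Pi_\cK g\|^2$ is a mixture of the laws $\chi^2_j$, whose weights $v_j(\cK)$ are the conic intrinsic volumes. Suppose $\cK$ is pointed, that is, contains no line. For a $j\times N$ standard Gaussian matrix $G$ with $0\le j<N$, Crofton's formula says that
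\[
\gamma_j(\cK):=\Pr[\ker G\cap\cK\ne\{0\}]=2(v_{j+1}+v_{j+3}+\cdots).
\]
For $0<\sigma<1$ define
\[
\cV(\cK)=\sum_jv_j(\cK)\sigma^{-j}=\E\exp\big(\tfrac12(1-\sigma^2)\|\Pi_\cK g\|^2\big).
\]
Thus $1\le\cV(\cK)\le\sigma^{-\dim\cK}$, and $\cV$ is unchanged by isometric embeddings.

\begin{lemma}\label{lem:cone}
Let $\cK,\cK'\subset\R^N$ be pointed polyhedral cones.
\begin{enumerate}
\item[(i)] $\gamma_j(\cK)\le2\sigma^{j+1}\cV(\cK)$. If $1\le\dim\cK\le a\le N$, then $\cV(\cK)\le2\sum_{j<a}\sigma^{-j-1}\gamma_j(\cK)$.
\item[(ii)] If $\|Sx\|\ge\|x\|$ for all $x$, then $\cV(S\cK)\le|\det S|\,\cV(\cK)$.
\item[(iii)] If $\dist(x,\cK)\le\tau\|x\|$ for all $x\in\cK'$, then $\cV(\cK')\le(1+\tau/\sigma)^N\cV(\cK)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from Crofton's formula, using $\gamma_0=1$ for a nonzero cone. Since $\|x\|^2=\|\Pi_\cK x\|^2+\dist(x,\cK)^2$, we have
\[
\cV(\cK)=(2\pi)^{-N/2}\int e^{-q_\cK(x)^2/2}\,dx,\qquad q_\cK(x)^2=\sigma^2\|x\|^2+(1-\sigma^2)\dist(x,\cK)^2 .
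\]
For (ii), note that $q_{S\cK}(Sx)\ge q_\cK(x)$ and change variables. For (iii), passing through $\Pi_{\cK'}x$ gives $\dist(x,\cK)\le\dist(x,\cK')+\tau\|x\|$ for every $x$. Hence $q_\cK\le(1+\tau/\sigma)q_{\cK'}$, and we rescale the integral.
\end{proof}

\section{Proofs}

\subsection{Proofs from Section~\ref{sec:linear}}
\label{app:linear}

Put $v=\sum_i\xi_ix_i$ and $v_0=\sum_i\xi_i$, so that $\E\|(v,v_0)\|^2=m^2\kappa^2$. Let $N_k=\sup_{\|\Delta\|_F\le r}\|W_{d:k+1}\|$. By telescoping and Cauchy--Schwarz,
\begin{align*}
\sum_i\xi_if(x_i)-Z_{d:1}v&=\sum_{k=1}^dW_{d:k+1}(\Delta_kZ_{k-1:1}v+v_0b_k)\\
&\le r\Big(\sum_{k=1}^dN_k^2\big(\|Z_{k-1:1}v\|^2+v_0^2\big)\Big)^{1/2}.
\end{align*}
The term $Z_{d:1}v$ has mean zero over $\xi$, and $N_k$ is independent of $Z_{k-1:1}$. Minkowski's inequality and Lemma~\ref{lem:chi} therefore give, for $p\ge2$,
\begin{equation}\label{eq:reduce}
\|\Rl\|_{L_p}\le\kappa\,r\sqrt d\,\max_{1\le k\le d}\|N_k\|_{L_p}\,e^{(k-1)(p-2)/(4H)} .
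\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(a)]
We use a change of measure, as in PAC-Bayesian arguments and the Harnack inequality of \citet{wang}. Write $P(W)=W_{d:k+1}$, which has $j=d-k\le d-1$ factors. Let $G$ be an independent copy of $Z$, and let $\tau>0$. Since $P$ is multilinear,
\[
P(Z+\Delta)=\E_GP(Z+\Delta+\tau G)=\E_G[P(Z+\tau G)L_\Delta(G)],
\]
where $L_\Delta$ is the density of $G+\Delta/\tau$ with respect to the law of $G$. For $s>1$, the $L_{s/(s-1)}$ norm of $L_\Delta$ is $\exp(H\|\Delta\|_F^2/(2\tau^2(s-1)))$. By H\"older's inequality,
\[
N_k\le\exp\Big(\frac{Hr^2}{2\tau^2(s-1)}\Big)\big(\E_G\|P(Z+\tau G)\|^s\big)^{1/s}.
\]
Now $\|P(Z+\tau G)\|$ has the law of $(1+\tau^2)^{j/2}$ times a product of $j$ independent copies of the norm in Lemma~\ref{lem:chi}. Taking $s=p+\theta H$ with $\theta>0$, we get
\[
\|N_k\|_{L_p}\le\|N_k\|_{L_s}\le(1+\tau^2)^{j/2}\exp\Big(\frac{r^2}{2\tau^2\theta}+\frac{j\theta}4+\frac{j(p-2)}{4H}\Big).
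\]
The choice $\theta=(2\rho)^{2/3}$, $\tau^2=\theta/2$ gives the first term in $\Gamma$. The choice $\theta=1$, $\tau=\rho$ gives the second. With \eqref{eq:reduce},
\[
\|\Rl\|_{L_p}\le\kappa r\sqrt d\,\Gamma e^{d(p-2)/(4H)}.
\]
Take $p=2$ for the mean. For the tail, use Markov's inequality with $p=2+2\sqrt{H\log(1/\delta)/d}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:linear}(b)]
Let $K$ be as in \eqref{eq:lambda}. For a vector $g$ put $S_g=(I+Kgg^\top)^{1/2}$, and set
\[
\omega(t)=\left\|\begin{pmatrix}1&0\\ \sqrt K\,t&1\end{pmatrix}\right\|_2=\exp\arsinh(\sqrt K\,t/2).
\]
The definition of $K$ gives $\omega(\rho)^2=(K+2)/K$. Below, $g,g_1,g_2$ are independent vectors with $\mathcal N(0,1/H)$ entries.

For a bounded set $A$, define $\Phi(A)=\E_g\sup_{h\in A}\|S_gh\|^2$. Let $Z$ have $H$ rows and $\mathcal N(0,1/H)$ entries, and put
\[
A'=\{(Zh+u)/\omega(t):\ h\in A,\ 0\le t\le r,\ \|u\|\le t\|h\|\}.
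\]
We claim that
\begin{equation}\label{eq:step}
\E_Z\Phi(A')\le\mu_H\Phi(A),\qquad\mu_H=K^{-1}\E\|S_{g_2}S_g\|_2^2 .
\end{equation}
Fix $g$, and let $w$ range over the image of the unit ball under $S_g$. Then
\[
\sup_{h'\in A'}\|S_gh'\|=\sup_{w,h,t}\frac{\ip w{Zh}+t\|w\|\|h\|}{\omega(t)} .
\]
By Lemma~\ref{lem:slepian}, applied to the vectors $h/\omega(t)$, we may replace the numerator by
\[
\|h\|\ip{g_2}w+\|w\|\big(\ip{g_1}h+t\|h\|\big).
\]
By Cauchy--Schwarz, this is at most
\[
\Big(\ip{g_2}w^2+\frac{\|w\|^2}K\Big)^{1/2}\Big(\|h\|^2+K\big(\ip{g_1}h+t\|h\|\big)^2\Big)^{1/2}
\le\frac{\|S_{g_2}S_g\|_2}{\sqrt K}\;\omega(t)\,\|S_{g_1}h\| .
\]
Independence now gives \eqref{eq:step}.

As $H\to\infty$, the Gram matrix of $(g,g_2)$ tends to the identity in every $L_p$. For an orthonormal pair, $\|S_{g_2}S_g\|_2^2=1+K$. Hence $\mu_H\to1+1/K$.

Start from $A=\{1\}\subset\R$, for which $\Phi(A)=1+K/H$, and apply \eqref{eq:step} to $Z_d^\top,\dots,Z_{k+1}^\top$ in turn. The final set contains $W_{d:k+1}^\top/\prod_{l>k}\omega(\|\Delta_l\|_F)$ for every $\Delta$ in the ball. The function $\log\omega$ is increasing and concave on $[0,\infty)$ and vanishes at $0$, and $\sum_l\|\Delta_l\|_F\le d\rho$. So the denominator is at most $\omega(\rho)^d$. Since $\|h\|\le\|S_gh\|$,
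\[
\limsup_{H\to\infty}\E N_k^2\le(1+1/K)^d\,\omega(\rho)^{2d}=e^{2d\lambda(\rho)} .
\]
Now use \eqref{eq:reduce} with $p=2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:linear}(b)]
Close the inner layers into a cycle. That is, let the block matrix $Y$ act on $u=(u_2,\dots,u_{d-1})$ by $(Yu)_k=Z_ku_{k-1}$, where $u_1:=u_{d-1}$.

A diagonal block of a word in $Y,Y^\top$ is either zero or a single word in the $Z_l,Z_l^\top$. The latter holds whenever the word is balanced, meaning that it has equally many letters of each kind. In a noncrossing pairing that matches each $Y$ with a $Y^\top$, the letters between two partners are balanced. So the partners automatically carry the same index $l$. By Voiculescu's theorem, the normalized trace of \emph{each} diagonal block of a polynomial in $Y,Y^\top$ therefore converges in probability to the trace of that polynomial in $\mathbf c,\mathbf c^*$.

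Fix $0<t<\rho$. Put $z=e^{\lambda(t)}$ and $X=zI-Y$, and let $\nu$ be the spectral measure of $|z-\mathbf c|^2$. By Lemma~\ref{lem:edge} and Weierstrass approximation, some polynomial $Q$ satisfies
\[
\int sQ(s)^2\,d\nu(s)<\rho^2\int Q(s)^2\,d\nu(s).
\]
Let $u=Q(X^\top X)g$, where $g$ is independent with $\mathcal N(0,1/H)$ entries. The norm of $X$ is bounded with probability tending to one. So the quadratic forms below have conditional variance $O(1/H)$, and for each $k$,
\[
\|u_k\|^2\to\int Q^2\,d\nu,\qquad\|(Xu)_k\|^2\to\int sQ^2\,d\nu\qquad\text{in probability.}
\]
For $2\le k<d$, set $\Delta_k=(Xu)_ku_{k-1}^\top/\|u_{k-1}\|^2$. With probability tending to one, each $\|\Delta_k\|_F\le\rho$. Also $W_ku_{k-1}=zu_k$. Hence $e=u_1/\|u_1\|$ satisfies $W_{d-1:2}\,e=z^{d-2}e$.

For $\varepsilon=\pm1$, take $\Delta_d=\varepsilon\rho e^\top$ and $(\Delta_1,b_1)=\varepsilon\rho\,e\,(v^\top,v_0)/\|(v,v_0)\|$, with $0/0=0$. Set the other biases to zero. Both networks lie in the ball, and the average of their two values of $\sum_i\xi_if(x_i)$ is
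\[
Z_dW_{d-1:2}Z_1v+\rho^2z^{d-2}\|(v,v_0)\| .
\]
The first term has mean zero over $\xi$, since $W_{d-1:2}$ does not depend on $\xi$. By Khintchine--Kahane, $\Rl\ge\kappa\rho^2z^{d-2}/\sqrt2$ with probability tending to one. As $\Rl\ge0$, the same bound holds for $\liminf\E\Rl$. Let $t\uparrow\rho$.
\end{proof}

\subsection{Proofs from Section~\ref{sec:relu}}
\label{app:relu}

For Theorem~\ref{thm:lip}, we follow all reachable activation patterns through a tree of convex cones. The argument builds on three known ideas: sign flips that decouple the gates from the weights \citep{hn}, the counting of orthants \citep{cover}, and the invariance of the mean of $\gamma_j$ under Gaussian maps \citep{gkz}.

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
We may assume $r\ge1$, so the target is $\exp(Cd\rho^{1/5})$. Let $c_0$ be a small absolute constant. With probability $1-e^{-H}$, every inner layer has $\|Z_k\|_2\le C$. If $\rho\ge c_0$, the resulting bound $(C+\rho)^d$ is enough. So assume $d^{-1/2}\le\rho<c_0$, and put
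\[
\sigma=\rho^{2/5},\qquad p=\sqrt\sigma\,H\le H/4,\qquad\beta=(1-2p/H)^{-1/2}.
\]
Since $\sigma H\ge H^{4/5}$, any fixed power of $H$ is at most $e^{C\sigma H}$.

\emph{Step 1: preparation.} Split the coordinates of $\R^H$ into $\lfloor1/\sigma\rfloor$ blocks of size at most $3\sigma H$. Take a $1$-net of the unit sphere of each block. Their union $\mathcal M$ satisfies $|\mathcal M|\le e^{C\sigma H}$ and
\begin{equation}\label{eq:net}
\max_{v\in\mathcal M}\ip vw\ge\tfrac12\sqrt\sigma\,\|w\|\qquad\text{for all }w\in\R^H.
\end{equation}
For each inner layer, draw an independent $H\times25H$ matrix $Z_k'$ with $\mathcal N(0,2/H)$ entries, and put $\bar Z_k=[Z_k,Z_k']$. Except with probability $2de^{-4H}$, the image of the unit ball under each $Z'_k$ contains the unit ball. Fix a polytope $Q\subset\R^{25H}$ lying between the balls of radius $1$ and $2$.

Fix a run of consecutive inner layers, and relabel them $1,\dots,\ell$. Fix $t_1,\dots,t_\ell\in\{\rho,2\rho,\dots\}$ with sum at most $2d\rho$. Every $\Delta$ in the ball satisfies $\|\Delta_k\|_2<t_k$ for all $k$, for some such sequence. There are at most $d^24^d$ choices of run and sequence. Put $\tau_k=2t_k/\sqrt\sigma$, so that $\sum_k\tau_k/\sigma\le4d\sigma$.

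\emph{Step 2: the tree.} For $s\in\{\pm1\}^H$, let $O_s$ be the open orthant with signs $s$. Let $D_s$ be the projection onto the coordinates where $s$ is positive. A node is a pair $(\cK,\zeta)$, where $\cK\subset\R^H_+$ is a polyhedral cone and $\zeta\in\R^H$. The nodes at level $0$ are $(\R_+^H,\zeta)$ for $\zeta\in\mathcal M$. For a node at level $k-1$ and $v\in\mathcal M$, define
\[
\cK^v=\{(h,u):\ h\in\cK,\ \ip vh\ge0,\ u\in\tau_k\ip vh\,Q\}\subset\R^{26H}.
\]
This is a pointed polyhedral cone, and its points satisfy $\|u\|\le2\tau_k\|h\|$. By Lemma~\ref{lem:cone}(iii),
\begin{equation}\label{eq:lift}
\cV(\cK^v)\le e^{52H\tau_k/\sigma}\,\cV(\cK).
\end{equation}
The node has one child for each $v,v'\in\mathcal M$ and each $s$ such that $D_s\ne0$ and $\bar Z_k\cK^v$ meets $O_s$. This child is
\[
\Big(D_s(\bar Z_k\cK^v\cap\overline{O_s}),\ \ D_s(Z_k\zeta+\tau_k\|\zeta\|v')\Big).
\]

\emph{Step 3: the tree controls every Jacobian.} Work on the event from Step 1. Take $h_0\in\R^H_+$ and $\Delta$ with $\|\Delta_k\|_2<t_k$. Let $D_k$ project onto the positive coordinates of $y_k$, and let $J=D_\ell W_\ell\cdots D_1W_1$. Suppose $J\neq0$. Then all $D_k$ and all $h_k$ are nonzero. Choose a unit vector $w$ with $\|J^\top w\|=\|J\|_2$, and put $w_k=(D_\ell W_\ell\cdots D_{k+1}W_{k+1})^\top w$. We build a path $(\cK_k,\zeta_k)$ in the tree such that
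\[
h_k\in\cK_k\qquad\text{and}\qquad\ip{w_k}{\zeta_k}\ge\tfrac12\sqrt\sigma\,\|J\|_2 .
\]
At level $0$, use \eqref{eq:net}. At level $k$, choose $v$ for $h_{k-1}$ and $v'$ for $D_kw_k$ by \eqref{eq:net}. Then $\bar Z_k\cK_{k-1}^v$ contains the ball of radius $t_k\|h_{k-1}\|$ about $Z_kh_{k-1}$, and $y_k$ is in the interior of this ball. So the child with $D_s=D_k$ exists, and its cone contains $h_k$. Moreover,
\[
\ip{w_{k-1}}{\zeta_{k-1}}\le\ip{D_kw_k}{Z_k\zeta_{k-1}}+t_k\|\zeta_{k-1}\|\|D_kw_k\|\le\ip{w_k}{\zeta_k}.
\]
Thus $\|J\|_2\le2\|\zeta_\ell\|/\sqrt\sigma$. Any segment in $\R_+^H$ splits into finitely many pieces on which the network equals one such linear map $J$. So its Lipschitz constant is at most $2\max\|\zeta\|/\sqrt\sigma$, where the maximum is over level $\ell$.

\emph{Step 4: one level of the tree.} Let $\Psi_k=\sum\cV(\cK)\|\zeta\|^p$, summed over the nodes at level $k$. We show that
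\begin{equation}\label{eq:psi}
\E\Psi_k\le\exp\big(CH(\sigma+\tau_k/\sigma)\big)\,\E\Psi_{k-1}.
\end{equation}
Condition on the earlier layers. Fix a node with $\zeta\ne0$, fix $v$ and $v'$, and drop the index $k$. Put $e=\zeta/\|\zeta\|$. Since $\log(a+\tau)\le\tau+(a^2-1)/2$, the vector $\zeta'$ of the child $s$ satisfies
\[
\|\zeta'\|^p\le\|\zeta\|^p\exp(p\tau)\,\eta_s,\qquad\eta_s=\exp\big(\tfrac p2(\|D_sZe\|^2-1)\big).
\]
For two sign vectors $s,s'$ with $D_s\neq0$, define
\[
\cK_{s,s'}=D_s(\bar Z\cK^v\cap\overline{O_{s'}}),\qquad
X_{s,s'}=\mathbf 1[\bar Z\cK^v\cap O_{s'}\ne\emptyset]\;\cV(\cK_{s,s'})\,\eta_s .
\]
Flipping signs of rows of $\bar Z$ preserves its law and $\eta_s$, and $\cV$ is invariant under reflections. Hence $\E X_{s,s}=\E X_{s,s'}$, and
\begin{equation}\label{eq:flip}
\sum_s\E X_{s,s}=2^{-H}\sum_s\E\sum_{s'}X_{s,s'}.
\end{equation}

Fix $s$ and $j<\operatorname{rank}D_s$. Let $G$ be an independent $j\times H$ standard Gaussian matrix. Almost surely, if $\ker G$ contains a nonzero point of a given polyhedral cone, it meets the relative interior of that cone. Indeed, the point lies in the relative interior of a face. That face has dimension greater than $j$, so $G$ maps its span onto $\R^j$, and the point can be moved inside while staying in $\ker G$.

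When $\bar Z\cK^v$ meets $O_{s'}$, the relative interior of $\cK_{s,s'}$ lies in $D_s(\bar Z\cK^v\cap O_{s'})$. So the sum of $\gamma_j(\cK_{s,s'})$ over these $s'$ is at most the mean, over $G$, of the number of open orthants met by $\bar Z\cK^v\cap\ker(GD_s)$. By Pajor's lemma, this number is at most the number of sets $I\subset[H]$ shattered by the sign vectors of those orthants.

Let $M_I$ be $GD_s$ stacked on the rows $I$ of the identity. A set that meets every open orthant of $\R^I$ spans $\R^I$ and has $0$ in its convex hull. So if $I$ is shattered, then
\[
\operatorname{rank}M_I=j+|I|\qquad\text{and}\qquad\ker(M_I\bar Z)\cap\cK^v\ne\{0\}.
\]
The second statement uses that a convex combination of nonzero points of a pointed cone is nonzero.

We bound the probability of this event under the tilted law $\widetilde\Pr$, which has density $\eta_s/\E\eta_s$. The tilt only multiplies the standard deviation of the coordinates of $D_sZe$ by $\beta$. Fix $M_I$ of full rank $b=j+|I|$. We may orthonormalize its rows without changing the kernel. Use an orthonormal basis of $\R^{26H}$ that starts with $(e,0)$. Then $\sqrt{H/2}\,M_I\bar Z$ has independent columns. All are standard Gaussian except the first, which is centered Gaussian with covariance between the identity and $\beta^2$ times the identity.

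Multiply on the left by an independent Haar orthogonal matrix. This preserves the kernel. It turns the first column into $\beta'$ times a standard Gaussian vector, with $\beta'\in[1,\beta]$ independent of that vector, because the norm and direction of a standard Gaussian are independent. With $S=\operatorname{diag}(\beta',1,\dots,1)$, Lemma~\ref{lem:cone}(i) and (ii) give
\[
\widetilde\Pr\big[\ker(M_I\bar Z)\cap\cK^v\ne\{0\}\big]=\E\,\gamma_b(S\cK^v)\le2\beta\sigma^{b+1}\cV(\cK^v).
\]
(For $b=0$, take $\beta'=1$.) Summing over $I$ and $j$, with the second half of Lemma~\ref{lem:cone}(i),
\[
\E\sum_{s'}X_{s,s'}\le4\beta H(1+\sigma)^H\,\cV(\cK^v)\,\E\eta_s .
\]
Finally,
\[
2^{-H}\sum_s\E\eta_s\le\exp(-p/2)\Big(\frac{1+\beta}2\Big)^H\le\exp(Cp^2/H)=\exp(C\sigma H).
\]
Insert these two bounds and \eqref{eq:lift} into \eqref{eq:flip}, and sum over $v,v'$ and the nodes. This proves \eqref{eq:psi}.

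\emph{Step 5: conclusion.} We have $\Psi_0\le|\mathcal M|\sigma^{-H}$ and $1+\log(1/\sigma)\le Cd\sigma$. Hence $\E\Psi_\ell\le e^{Cd\sigma H}$. Since $\cV\ge1$, Markov's inequality shows that, except with probability $e^{-6H}$, every node at level $\ell$ has
\[
\|\zeta\|\le\exp(Cd\sigma H/p)=\exp(Cd\rho^{1/5}).
\]
Step 3 and a union bound over the choices in Step 1 finish the proof.
\end{proof}

For Theorem~\ref{thm:relu}, we simulate the network by a recursion whose dimension does not depend on $H$. The simulation remembers each matrix on a few stored vectors, and replaces its action elsewhere by fresh noise. Whenever this goes wrong, it stores one more vector. This combines sample compression \citep{lw} with Gaussian conditioning \citep{bolt}. Errors are always measured through the remaining layers of the \emph{true} network, so they add across layers and do not multiply.

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
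By homogeneity, assume $\max_i\|x_i\|=1$. For $k\le j<d$, let $F_{k,j}$ be the map $y_k\mapsto\|h_j\|$. Let $F_{k,d}$ be the map $y_k\mapsto f$. Take $\Lambda=\exp(C(1+r)^{1/5}d^{9/10})\ge\max(d,r)$. Apply Theorem~\ref{thm:lip} with radius $2r$, together with $\|Z_k\|_2\le C$. This gives an event $\mathcal G$, of probability at least $1-2e^{-H}$, on which for all $\|\Delta\|_F\le2r$,
\[
\|W_k\|_2,\ \|h_k(x_i)\|,\ |f(x_i)|\le\Lambda,\qquad\text{and every }F_{k,j}\text{ is }\Lambda\text{-Lipschitz}.
\]
Put $\epsilon=m^{-1/26}$, and let $\lesssim$ hide factors $(\Lambda\log2m)^C$. It is enough to show $\Rr\lesssim\epsilon$. Since $\Rr\le\Lambda$ on $\mathcal G$, we may assume $\epsilon\le1/(4d\Lambda)$. Set
\begin{gather*}
s=\lceil4r^2/\epsilon^2\rceil,\qquad T=\lceil512\Lambda^2(6s+1)/\epsilon^2\rceil,\qquad q=s+dT\lesssim\epsilon^{-4},\\
H_0=512\Lambda^2\epsilon^{-2}\big(q+1+d\log(md)+\log(6d)\big)\lesssim\epsilon^{-6},\qquad
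\alpha=\exp\big(-H\epsilon^2/(256\Lambda^2)\big).
\end{gather*}

\emph{Step 1: finitely many perturbations.} Fix a $\frac14$-net of the unit sphere of $\R^H$ with at most $9^H$ points. An \emph{atom} is a perturbation $\frac\epsilon2uv^\top$ of a single layer. Here $u$ is in the net, or $u=\pm1$ in layer $d$. The vector $v$ is in the net, or is one of the $x_i$ in layer $1$. Let $\mathcal P$ be the set of sums of at most $s$ atoms that have norm at most $2r$, each with a fixed representation.

Given $\|\Delta\|_F\le r$, start from $\Delta'=0$. Suppose that $\|\Delta_k-\Delta'_k\|_2>\epsilon$ for some $k\ge2$, or that $\|(\Delta_1-\Delta_1')x_i\|>\epsilon$ for some $i$. Then some atom of that layer has $u^\top(\Delta_k-\Delta_k')v\ge\epsilon/2$. Adding it to $\Delta'$ lowers $\|\Delta_k-\Delta'_k\|_F^2$ by at least $\epsilon^2/4$. So this process stops within $s$ steps, with $\|\Delta_k'\|_F\le2\|\Delta_k\|_F$ for each $k$. Exchanging one layer at a time shows that, on $\mathcal G$, the two networks differ by at most $d\Lambda^2\epsilon$ at each $x_i$.

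It therefore suffices to treat $\mathcal P$, and $\log|\mathcal P|\le s(5H+\log(2dm))$. If $H<H_0$, Massart's lemma gives $\Rr\lesssim\epsilon+\epsilon^{-4}/\sqrt m\lesssim\epsilon$. From now on $H\ge H_0$, so $\log|\mathcal P|\le6sH$.

\emph{Step 2: a dictionary of small layers.} Let $U$ have $q$ columns, the nonzero ones being orthonormal. The map
\[
\pi_U(h)=\big(U^\top h,\ \|h-UU^\top h\|\big)\in\R^{q+1}
\]
is $1$-Lipschitz and preserves norms. Let $g$ have independent $\mathcal N(0,2/H)$ entries. We construct a fixed family $\mathcal T$ of maps with $\log|\mathcal T|\lesssim\epsilon^{-20}$ and the following property. For all $A,U\in\R^{H\times q}$ with $\|A\|_2\le\Lambda$, some $\Theta\in\mathcal T$ satisfies
\begin{equation}\label{eq:dict}
\Pr_g\big[\|\pi_U(\phi(Au+ag))-\Theta(z)\|>\epsilon\big]\le2\alpha\qquad\text{for all }z=(u,a)\text{ with }\|z\|\le2\Lambda .
\end{equation}

Write $h=\phi(Au+ag)$. Its coordinates are $\phi(\ip{w_j}z)$, where $w_j$ is the $j$th row of $[A,g]$. We have $\E\sum_j\|w_j\|^2\le V:=q\Lambda^2+2$. Put $t(z)=\E U^\top h$ and $t_0(z)=\E\|h\|^2$. By homogeneity and Cauchy--Schwarz, each coordinate of $t$ is the integral of $\phi(\ip wz)$ against a signed measure on the unit sphere of $\R^{q+1}$, of total variation at most $\sqrt V$. Likewise, $t_0$ is the integral of $\phi(\ip wz)^2$ against a measure of mass at most $V$.

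Sample $N$ points from each measure, as in the argument of Maurey and \citet{barron}. By symmetrization and contraction, some samples have errors at most $C\Lambda\sqrt{V/N}$ and $C\Lambda^2V/\sqrt N$ respectively, uniformly over $\|z\|\le2\Lambda$. Round the points and the total masses to a precision polynomial in $\epsilon/\Lambda$. With $N\lesssim\epsilon^{-12}$, this yields $\hat t,\hat t_0$ such that
\[
\|t-\hat t\|\le\epsilon^2/(200\Lambda^2),\qquad|t_0-\hat t_0|\le\epsilon^2/200 .
\]
They are described by $\lesssim q^2N\lesssim\epsilon^{-20}$ bits. Since $\|t\|\le2\Lambda^2$, the map $\Theta=(\hat t,(\hat t_0-\|\hat t\|^2)_+^{1/2})$ is within $\epsilon/2$ of $\bar\Theta=(t,(t_0-\|t\|^2)^{1/2})$.

Write $\pi=\pi_U(h)$ and $\varsigma^2=\E\|\pi-\E\pi\|^2$. Bounding the variance of each coordinate gives $\varsigma^2\le8\Lambda^2(q+1)/H\le\epsilon^2/64$. The vectors $\bar\Theta$ and $\E\pi$ agree except in their last coordinates. These are nonnegative, and their squares differ by $\varsigma^2$ because $\E\|\pi\|^2=t_0$. So $\E\|\pi-\Theta\|\le2\varsigma+\epsilon/2\le3\epsilon/4$. Gaussian concentration now gives \eqref{eq:dict}.

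For the output layer, $A$ is a row and $g$ is a scalar. We add to $\mathcal T$ the maps $z\mapsto\hat Au$, with $\hat A$ in an $\epsilon/(4\Lambda)$-net of the ball of radius $\Lambda$. Then \eqref{eq:dict} holds with $Au+ag$ in place of $\pi_U(\phi(Au+ag))$.

\emph{Step 3: the simulation.} Draw independent vectors $g_{k,i}$ with $\mathcal N(0,2/H)$ entries, of the same dimension as $y_k$. Fix $\Delta\in\mathcal P$. For each $k$, keep a list of stored inputs to layer $k$. Let $U_{k-1}$ be its Gram--Schmidt basis, padded with zeros to $q$ columns. At the start, the list consists of the right factors $v$ of the atoms in layer $k$. So $\Delta_k$ always vanishes on the orthogonal complement of the list.

Process $i=1,\dots,m$ in order. Put $\tilde h_0=x_i$ and $z_0=\pi_{U_0}(x_i)$. For $k=1,\dots,d$, write $z_{k-1}=(u,a)$ and set
\[
\tilde y_k=W_kU_{k-1}u+ag_{k,i},\qquad\tilde h_k=\phi(\tilde y_k),\qquad z_k=\Theta_k(z_{k-1}).
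\]
Here $\Theta_k$ is the first element of $\mathcal T$ that satisfies \eqref{eq:dict} for $A=W_kU_{k-1}$ and $U=U_k$, or its output version if $k=d$. If $\|A\|_2>\Lambda$, we use a fixed default element. Layer $k$ \emph{passes} if
\begin{enumerate}
\item[(i)] $\|\pi_{U_k}(\tilde h_k)-z_k\|\le\epsilon$, read as $|\tilde y_d-z_d|\le\epsilon$ when $k=d$; and
\item[(ii)] $|F_{k,j}(W_k\tilde h_{k-1})-F_{k,j}(\tilde y_k)|\le3\Lambda^2\epsilon$ for all $j\ge k$.
\end{enumerate}
At the first layer $k$ that fails, we \emph{record} $(i,k)$, add $\tilde h_{k-1}$ to the list of layer $k$, and move to the next input. We stop if there are $dT$ records, so no list exceeds $q$ vectors.

For $k<j$ we have $F_{k,j}(\tilde y_k)=F_{k+1,j}(W_{k+1}\tilde h_k)$, so the differences in (ii) telescope. On $\mathcal G$, this has two consequences. If layers $1,\dots,j$ pass with $j<d$, then
\begin{equation}\label{eq:bounded}
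\|\tilde h_j\|,\ \|z_j\|\le\Lambda+4d\Lambda^2\epsilon\le2\Lambda .
\end{equation}
If all layers pass, then $|f(x_i)-z_d|\le4d\Lambda^2\epsilon$, and in particular $|z_d|\le2\Lambda$.

\emph{Step 4: there are few records.} Fix a possible sequence of $dT$ records. There are at most $(md)^{dT}$ of these, and in each some layer $k$ appears at least $T$ times. Consider the \emph{forced} run, which processes only the listed inputs and stores a vector at the listed layer whatever the tests say. If the actual run has this sequence of records, it agrees with the forced run on these inputs.

Condition on all $Z_l$ and $g_{l,i}$ with $l\ne k$. This fixes the maps $F_{k,j}$. In the forced run it also fixes every $U_{k-1}$, $\tilde h_{k-1}$ and $z_{k-1}$, since these depend only on earlier layers. Just before a step whose listed layer is $k$, condition further on the current $Z_kU_{k-1}$ and on the $g_{k,i}$ of earlier steps. This determines $U_k$ and $\Theta_k$. It also determines the layer-$k$ tests at earlier steps with listed layer $k$, because their inputs were stored.

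Call the step \emph{regular} if the $F_{k,j}$ are $\Lambda$-Lipschitz and
\[
\|W_kU_{k-1}\|_2\le\Lambda,\qquad\|\tilde h_{k-1}\|,\|z_{k-1}\|\le2\Lambda,\qquad\|\pi_{U_{k-1}}(\tilde h_{k-1})-z_{k-1}\|\le\epsilon .
\]
Regularity is determined by the conditioning. By \eqref{eq:bounded}, on $\mathcal G$ every actual record occurs at a regular step.

At a regular step, (i) fails with conditional probability at most $2\alpha$, by \eqref{eq:dict}. For (ii), write $(u',a')=\pi_{U_{k-1}}(\tilde h_{k-1})$. On the orthogonal complement of the stored vectors, $\Delta_k$ vanishes and $Z_k$ is independent of the conditioning. So $W_k\tilde h_{k-1}$ has the conditional law of $W_kU_{k-1}u'+a'g$. The means of the two terms in (ii) therefore differ by at most
\[
\Lambda\big(\Lambda^2\|u-u'\|^2+2(a-a')^2\big)^{1/2}\le\Lambda^2\epsilon .
\]
Each term is farther than $\Lambda^2\epsilon$ from its mean with probability at most $2e^{-H\epsilon^2/16}\le2\alpha$. Hence a regular step fails with conditional probability at most $6d\alpha$.

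Multiply over $T$ steps, and take a union bound over sequences and over $\mathcal P$. The probability that $\mathcal G$ holds and some run reaches $dT$ records is at most
\[
|\mathcal P|\big((md)^d\,6d\alpha\big)^T\le\exp\Big(6sH-\frac{TH\epsilon^2}{512\Lambda^2}\Big)\le e^{-H}.
\]

\emph{Step 5: counting.} Suppose that $\mathcal G$ holds and no run reaches $dT$ records. For each $\Delta\in\mathcal P$, form the vector of the $m$ simulated outputs $z_d$, with zeros at the recorded inputs. It lies in $[-2\Lambda,2\Lambda]^m$. It is determined by three pieces of data: the at most $s$ inputs initially stored for layer $1$, the records, and the $d$ dictionary elements in use between consecutive records. So the logarithm of the number of such vectors is $\lesssim T\log|\mathcal T|\lesssim\epsilon^{-24}$. By Massart's lemma,
\[
\Rr\lesssim\epsilon+\frac{dT}m+\frac{\epsilon^{-12}}{\sqrt m}\lesssim\epsilon .
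\]
This conclusion does not involve the $g_{k,i}$. So it holds with probability at least $1-3e^{-H}$ over $Z$ alone.
\end{proof}

\subsection{Proofs from Section~\ref{sec:limits}}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
(a) For $k=1,\dots,d-1$ in turn, let $u_k$ be the unit vector along $\phi(Z_kh_{k-1})$, and take $\Delta_k=\rho\,u_kh_{k-1}^\top/\|h_{k-1}\|$. Then $h_k=\phi(Z_kh_{k-1})+\rho\|h_{k-1}\|u_k$. As $h_{k-1}$ is independent of $Z_k$, the ratio $\|h_k\|/\|h_{k-1}\|$ tends to $1+\rho$ in probability. Finally take $\Delta_d=\pm\rho\,h_{d-1}^\top/\|h_{d-1}\|$, with the sign of $\sum_i\xi_i$. The contribution of $Z_d$ has mean zero over $\xi$, and $\E|\sum_i\xi_i|\ge\sqrt{m/2}$.

(b) Put $\eta=C\sqrt{d/H}$ and $w_k=Z_{k:2}e_1$. With probability tending to one, the following all hold. The entries of $Z_1$ lie in $[-\eta,\eta]$. For $2\le k<d$,
\[
\|Z_k\|_2\le C,\qquad\|w_k\|=(1+o(1))2^{(k-1)/2},\qquad\|w_k\|_\infty\le\eta\,2^{k/2}.
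\]
Also $|Z_dw_{d-1}|=o(\|w_{d-1}\|)$.

Take $\Delta_1=e_1\xi^\top/(2\sqrt m)$ and $b_1=-d^{-2}\eta\mathbf 1$. Then $h_1(x_i)=a_ie_1$. Here $a_i=0$ if $\xi_i=-1$, and $a_i=(1-o(1))d^{-2}/(2\sqrt m)$ otherwise.

Let $u=\mathbf 1/(d\sqrt H)$. Take $b_2=u$ and $b_k=u-Z_ku$ for $3\le k<d$, and leave the inner matrices unchanged. For large $d$ we have $a_i\|w_k\|_\infty\le d^{-2}\eta<1/(d\sqrt H)$. So all units in these layers stay active, and $h_k(x_i)=u+a_iw_k$.

Finally take $\Delta_d=w_{d-1}^\top/(2\|w_{d-1}\|)$. The squared distance from initialization is $\frac12+o(1)$, and
\[
f(x_i)=W_du+(1+o(1))\,\frac{d^{-2}}8\,\mathbf 1[\xi_i=1].
\]
Since $W_du$ does not depend on $\xi$, the complexity is at least $(1-o(1))d^{-2}/16$.
\end{proof}

\end{document}
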